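\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\cF{{\mathcal F}}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\def\cB{{\mathcal B}}
\def\cM{{\mathcal M}}
\def\ee{{\mathbf e}}
\def\eps{\varepsilon}
\def\Zu{\overline Z}
\def\Zl{\underline Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\CVaR}{\operatorname{CVaR}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{asmp}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{Entropy and the efficient frontier\\ when DCVaR like limits hold at every date}
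\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We maximize expected terminal wealth in continuous time when a limit on its conditional deviation, such as the Deviation Conditional Value-at-Risk (DCVaR), must hold at every date. Wealth has no cap and no floor. The market is arbitrage-free and may be incomplete, and all martingales of its filtration are continuous. For every law-invariant deviation measure $\cD$ that is continuous on some $L^p$, $p<\infty$, the value is finite if and only if some martingale measure has finite entropy. The slope of the efficient frontier is then $J/\cD(-\ee)$, up to an additive constant depending only on $\cD$. Here $\ee$ is a standard exponential variable and $J$ is the minimal entropy up to a logarithmic term. If an equivalent martingale measure has finite entropy, an optimal strategy exists, and a single fund is optimal up to that constant for all $\cD$ at once.

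In the Black--Scholes model we solve the DCVaR problem exactly at confidence level one. We also show that a CVaR limit on the remaining loss, imposed at every date, excludes regulatory arbitrage when the integrated squared market price of risk is bounded. Unlike the DCVaR limit, it can fail under finite entropy alone.
\end{abstract}

\section*{Introduction}

An insurer or a bank has to respect its risk limit for as long as it holds a position. In the mean-risk problem of H. Markowitz in 1952~\cite{Mark}, the limit is checked once. The same is true of its extensions to the Conditional Value-at-Risk (CVaR) by R.T. Rockafellar and S. Uryasev in 2002~\cite{RU}, and to general deviation measures by R.T. Rockafellar, S. Uryasev and M. Zabarankin in 2006~\cite{RUZ,RUZ2}, where each deviation measure has its own master fund.

Under continuous trading, a single check is easy to exploit. H. Jin, J.-A. Yan and X.Y. Zhou showed in 2005~\cite{JYZ} that downside risk problems then typically have no optimizer. J. Gao, K. Zhou, D. Li and X. Cao in 2017~\cite{Gao} restored existence by capping terminal wealth. J. Lelong, V. Maume-Deschamps and W. Thevenot in 2025~\cite{LMT} solved the capped problem under an explicit limit on the Deviation-CVaR (DCVaR). Their optimal wealth takes three values, and they point out that it becomes a lottery as the cap grows. Their sequel in 2026~\cite{LMT2} stresses that the limit is enforced at the initial date only. So is the limit of A. Hu, S. Pesenti and X. Shi in 2026~\cite{HPS}, who obtain existence and duality in incomplete markets with bounded positions.

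The same weakness is known as regulatory arbitrage. J. Armstrong and D. Brigo proved in 2019~\cite{AB} that a static CVaR limit is ineffective in the Black--Scholes model at every confidence level; see also M. Herdegen and N. Khan~\cite{HK}. The dynamic limits of K.F.C. Yiu in 2004~\cite{Yiu} and of D. Cuoco, H. He and S. Isaenko in 2008~\cite{CHI} measure the risk of the current position as if it were frozen. J. Armstrong, D. Brigo and A. Tse showed in 2020~\cite{ABT} that such a limit restrains a tail-risk-seeking trader exactly when the Sharpe ratio is below a threshold.

This paper keeps the objective and the explicit limit of~\cite{LMT}, removes the bounds on wealth, and applies the limit at every date to the true conditional law of terminal wealth. We work in arbitrage-free markets with a continuous filtration, and with any law-invariant deviation measure $\cD$ that is continuous on some $L^p$. The efficient frontier is a half-line. Our main result, Theorem~\ref{th:main}, is that its slope $\Lambda_\cD$ satisfies
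\[
\frac{J}{\cD(-\ee)}\le \Lambda_\cD\le \frac{J}{\cD(-\ee)}+C_\cD,
\qquad J=\inf_{Z}\E\Big[\max_{t\le T}Z_t\Big]-1 .
\]
Here $Z$ runs over the density processes of martingale measures, $\ee$ is a standard exponential variable, and $C_\cD$ does not depend on the market. The number $J$ is finite exactly when the minimal entropy is. For the DCVaR at level $\kappa$, we have $\cD(-\ee)=\ln\frac1{1-\kappa}$ and $C_\cD=1$. When an equivalent martingale measure has finite entropy, the optimum is attained, and one fund, the same for every $\cD$, achieves the lower bound. Every feasible wealth has exponential tails, so the lottery disappears.

We add two results. In the Black--Scholes model, the DCVaR problem at level $\kappa=1$ has a unique and explicit solution, which is asymptotically optimal as $\kappa\to1$ (Theorem~\ref{th:BS} and Proposition~\ref{prop:kappa}). A CVaR limit at every date excludes regulatory arbitrage whenever the integrated squared market price of risk is bounded, however large the bound (Theorem~\ref{th:cvar}).

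The link with entropy comes from harmonic analysis. A deviation limit at all dates is a bound in the martingale space BMO. In a complete market, the finiteness criterion with unspecified constants can then be read from the John--Nirenberg inequality, Fefferman's $H^1$--BMO duality and the $L\log L$ theorem; see A. Garsia~\cite{Garsia} and R. Gundy~\cite{Gundy}. On an interval, the sharp John--Nirenberg exponent was found by A. Korenovskii~\cite{Kor} for the $L^1$ oscillation, and by L. Slavin and V. Vasyunin~\cite{SV,Sl,SV2} for the $L^p$ oscillations, with the logarithm as extremal function. Proposition~\ref{prop:premium} gives the sharp constant for continuous martingales and all our deviation measures by one argument. We also borrow the stopping time decompositions of A. Bernard and B. Maisonneuve~\cite{BM}, the compensators of last passage times of J. Az\'ema~\cite{Az}, and the classical use of dual projections to build BMO martingales~\cite{DM}.

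Section~\ref{sec:set} describes the model. Section~\ref{sec:res} contains the results for general markets, and Section~\ref{sec:BS} makes them explicit in the Black--Scholes model. Section~\ref{sec:num} returns to the example of~\cite{LMT}. The longer proofs are in the Appendix.

\section{Problem settings}\label{sec:set}

Let $(\Omega,\cF_T,(\cF_t)_{0\le t\le T},\P)$ satisfy the usual conditions, with $\cF_0$ trivial. We write $\E_t$ and $\P_t$ for conditioning on $\cF_t$. Amounts are expressed in units of the risk-free asset, and the risky prices form a continuous $n$-dimensional semimartingale $S$. Let $\cM$ be the set of probabilities $\Q\ll\P$ under which $S$ is a local martingale. The following assumption holds throughout.

\begin{asmp}\label{as:main}
Every martingale has a continuous version, and $\cM$ contains a measure equivalent to $\P$.
\end{asmp}

The first part holds in any Brownian filtration, whatever the number of traded assets.

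For a probability $\Q\ll\P$ with density process $Z$, let $\Zu_t$ and $\Zl_t$ be the running maximum and minimum of $Z$. Set
\[
H(\Q)=\E[Z_T\ln Z_T],\quad J(\Q)=\E[\Zu_T]-1,\qquad H=\inf_{\Q\in\cM}H(\Q),\quad J=\inf_{\Q\in\cM}J(\Q).
\]
By Lemma~\ref{lem:ent}, $H$ and $J$ are finite together, and then $J-\ln(1+J)\le H\le J$.

A predictable $S$-integrable strategy $\beta$ has gain $G_t=\int_0^t\beta_s^\top dS_s$ and wealth $V_t=w_0+G_t$. We identify it with $X=G_T$. As in exponential hedging~\cite{six}, it is \emph{admissible} if $G$ is a martingale under every $\Q\in\cM$ of finite entropy. Let $\cG$ be the set of $X=G_T$ such that $G$ is uniformly bounded. These strategies are admissible. By localization, a probability $\Q\ll\P$ is in $\cM$ if and only if $\E_\Q$ vanishes on $\cG$. By the superhedging theorem~\cite{DS},
\begin{equation}\label{eq:G}
\cG=\{X\in L^\infty:\ \E_\Q[X]=0\text{ for all }\Q\in\cM\}.
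\end{equation}

In this paper a \emph{deviation measure} is a law-invariant functional $\cD$ on $L^p(0,1)$, for some $p\in(1,\infty)$, such that
\begin{itemize}
\item $\cD$ is subadditive, positively homogeneous and unchanged by adding constants;
\item $\cD(X)>0$ if $X$ is not constant, and $\cD(X)\le C\|X\|_p$ for some constant $C$.
\end{itemize}
Functionals on $L^1$ are covered by restriction. We put $c_\cD=\cD(-\ee)$ and $c'_\cD=\cD(\ee)$.

For $\kappa\in(0,1)$, write $\eps=1-\kappa$ and $L=\ln(1/\eps)$. The DCVaR of the loss $-X$ is the deviation measure
\begin{equation}\label{eq:dcvar}
\Delta_\kappa(X)=\E[X]+\CVaR_\kappa(-X)=\max\big\{\E[(1-\eta)X]:\ 0\le\eta\le1/\eps,\ \E[\eta]=1\big\},
\end{equation}
for which we take $p=2$. If $q_X$ is the quantile function of $X$, then $\eps\Delta_\kappa(X)=\int_0^\eps(\E[X]-q_X(u))\,du$. Hence
\begin{equation}\label{eq:sym}
\eps\,\Delta_\kappa(X)=\kappa\,\Delta_{1-\kappa}(-X).
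\end{equation}
The constant $c_\cD$ equals $L$ for $\Delta_\kappa$, $1$ for the standard deviation, $\sqrt{2/e}$ for the lower semideviation, and $2/e$ for the mean absolute deviation.

For $X\in L^p$, let $\cD_t(X)$ be the value of $\cD$ at the conditional law of $X$ given $\cF_t$. Put
\[
\|X\|_\cD=\sup_{t\le T}\|\cD_t(X)\|_\infty ,
\]
and write $\|X\|_\kappa$ when $\cD=\Delta_\kappa$. For $K>0$, our problem is
\begin{equation}\label{pb}
\begin{aligned}
&\max_{\beta\text{ admissible},\ V_T\in L^p}\ \E[V_T]\\
\text{subject to}\quad&\cD_t(V_T)\le K\quad\text{a.s., for all }t\in[0,T].
\end{aligned}\tag{$P_\cD$}
\end{equation}
By homogeneity its value is $w_0+K\Lambda_\cD$, where
\[
\Lambda_\cD=\sup\{\E[X]:\ X\in L^p\text{ admissible},\ \|X\|_\cD\le1\}.
\]
We write $\Lambda_\kappa$ when $\cD=\Delta_\kappa$. A limit that holds at all dates also holds at all stopping times. This and other elementary properties of $\|\cdot\|_\cD$ are collected in Lemma~\ref{lem:basic}.

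\section{Resolution}\label{sec:res}

\subsection{A bound on the risk premium}

\begin{proposition}\label{prop:premium}
There is a constant $C_\cD$, depending only on $\cD$, with the following property. For every probability $\Q\ll\P$ and every $X\in L^p(\P)\cap L^1(\Q)$ with $\|X\|_\cD\le1$,
\begin{equation}\label{eq:premium}
\E[X]-\E_\Q[X]\le \frac{J(\Q)}{c_\cD}+C_\cD .
\end{equation}
One can take $C_\cD=1$ for the DCVaR at any level and for the standard deviation.
\end{proposition}

The idea is to test the limit each time $Z$ reaches a new maximum, and to add up the tests.

\begin{proof}
We may assume that $J(\Q)<\infty$. By truncation (Lemma~\ref{lem:basic}) and translation, we may also assume that $X$ is bounded and $\E[X]=0$.

The function $u\mapsto\ln u$ on $(0,1)$ has the law of $-\ee$. The Hahn--Banach theorem gives $\psi\in L^{p'}(0,1)$, with $p'=p/(p-1)$, such that
\[
-\int_0^1\psi f\le\cD(f)\quad\text{for all }f\in L^p(0,1),\qquad -\int_0^1\psi(u)\ln u\,du=c_\cD .
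\]
Let $\Psi(u)=\int_0^u\psi$ and $h(u)=\Psi(u)/u$. Taking $f=\pm1$ gives $\Psi(1)=0$. Fubini's theorem gives $\int_0^1h=c_\cD$, and Hardy's inequality gives $h\in L^{p'}$. Since $\cD$ is monotone for the convex order, any uniform variable $U$ and any bounded $Y$ satisfy
\begin{equation}\label{eq:test}
-\E[\psi(U)Y]\le\cD(\E[Y\mid U])\le\cD(Y).
\end{equation}

Enlarge the space by a uniform variable $\vartheta$ on $(0,1)$, independent of $\cF_T$, and put
\[
\widehat Z=\max(\Zu_T,\ Z_T/\vartheta).
\]
For $z\ge1$ let $\tau_z=\inf\{t:Z_t=z\}$, with $\inf\emptyset=\infty$. On $\{\tau_z\le T\}$ and for $y>z$, optional stopping gives
\[
\P_{\tau_z}(\widehat Z\ge y)=\P_{\tau_z}(\tau_y\le T)+y^{-1}\E_{\tau_z}[Z_T\1_{\{\tau_y>T\}}]=z/y .
\]
Thus $z/\widehat Z$ is uniform given $\cF_{\tau_z}$ on this event. In particular $U=1/\widehat Z$ is uniform. Applying~\eqref{eq:test} to the conditional law of $(z/\widehat Z,X)$ yields
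\[
-\E\big[\psi(z/\widehat Z)\,X\,\1_{\{\Zu_T\ge z\}}\big]\le\P(\Zu_T\ge z).
\]
We integrate over $z\in(1,\infty)$. Fubini's theorem applies, because the absolute value of the integrand has expectation at most $\|X\|_\infty\|\psi\|_1\P(\Zu_T\ge z)$. We obtain
\begin{equation}\label{eq:sum}
-\E\Big[\big(\widehat Z\,\Psi(\Zu_T/\widehat Z)-h(U)\big)X\Big]\le J(\Q).
\end{equation}
Since $\Psi(1)=0$, only the values $\vartheta<Z_T/\Zu_T$ contribute to the first term, and
\[
\E\big[\widehat Z\,\Psi(\Zu_T/\widehat Z)\,\big|\,\cF_T\big]
=\int_0^{Z_T/\Zu_T}\frac{Z_T}{v}\,\Psi\Big(\frac{v\Zu_T}{Z_T}\Big)dv=Z_T\int_0^1h=c_\cD Z_T .
\]
Therefore~\eqref{eq:sum} reads
\begin{equation}\label{eq:key}
-c_\cD\,\E_\Q[X]\le J(\Q)-\E[h(U)X].
\end{equation}
The last term is at most $\|h\|_{p'}\|X\|_p$, and Lemma~\ref{lem:moment} bounds $\|X\|_p$ in terms of $\cD$ only. This proves~\eqref{eq:premium}.

For the standard deviation, take $\psi(u)=\ln(1/u)-1$. Then $h(U)=\ln(1/U)$ has variance one, so the last term of~\eqref{eq:key} is at most $1$. For the DCVaR, use Lemma~\ref{lem:ladder} with $m=1$ and the identity $J(\Q)=\E_\Q[\ln\Zu_T]$ of Lemma~\ref{lem:ent}.
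\end{proof}

\begin{corollary}\label{cor:tails}
There is a constant $C$, depending only on $\cD$, such that $\|X\|_\cD\le K$ implies, for all $x>0$,
\[
\P(X\le\E[X]-x)\le Ce^{-c_\cD x/K},\qquad \P(X\ge\E[X]+x)\le Ce^{-c'_\cD x/K}.
\]
For $\cD=\Delta_\kappa$ the two bounds can be taken as $\eps^{x/K-1}$ and $\kappa^{\kappa x/(\eps K)-1}$.
\end{corollary}

\begin{proof}
Suppose that $A=\{X\le\E[X]-x\}$ has probability $a>0$, and take $\Q=\P(\cdot\mid A)$. Then $Z\le1/a$, so $J(\Q)=\E_\Q[\ln\Zu_T]\le\ln(1/a)$. By~\eqref{eq:premium}, $x/K\le\ln(1/a)/c_\cD+C_\cD$. For the upper tail, apply this to $-X$ and to the deviation measure $Y\mapsto\cD(-Y)$. For the DCVaR, use~\eqref{eq:sym}.
\end{proof}

\subsection{A fund common to all deviation measures}

Consider the convex set
\[
\cB=\{X\in L^1:\ X\le\E_t[X]+1\ \text{a.s., for all }t\in[0,T]\}.
\]
It does not depend on $\cD$. By continuity of martingales, the inequality holds almost surely for all $t$ simultaneously.

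\begin{lemma}\label{lem:B}
If $X\in\cB$, then for each $t$ the conditional law of $X-\E_t[X]$ given $\cF_t$ is dominated by $1-\ee$ in the convex order. Hence $\|X\|_\cD\le c_\cD$ and $\|-X\|_\cD\le c'_\cD$ for every deviation measure.
\end{lemma}

\begin{proof}
Put $Y=\E_t[X]-X$. Then $\E_t[Y]=0$, and $Y\ge\E_s[Y]-1$ for $s\ge t$. Fix $y\ge-1$, and let $\sigma$ be the first time $s\ge t$ at which the continuous martingale $\P_s(Y\le y)$ vanishes. Then $\{\sigma\le T\}=\{Y>y\}$ almost surely.

Whenever $\P_s(Y\le y)>0$ we have $\E_s[Y]\le y+1$. By continuity, $\E_\sigma[Y]\le y+1$ on $\{t<\sigma\le T\}$. This also holds on $\{\sigma=t\}$, because $\E_t[Y]=0$. Therefore
\[
f(y):=\E_t[(Y-y)^+]=\E_t\big[(\E_\sigma[Y]-y)\1_{\{\sigma\le T\}}\big]\le\P_t(Y>y)=-f'(y+).
\]
Almost surely this holds for all rational $y\ge-1$, and then for all $y\ge-1$ by right continuity. Since $f(-1)=1$, we get $f(y)\le e^{-1-y}=\E[(\ee-1-y)^+]$. Both $Y$ and $\ee-1$ are centered and at least $-1$, so this is the convex order.
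\end{proof}

\begin{proposition}\label{prop:fund}
We have $\sup\{\E[X]:X\in\cG\cap\cB\}\ge J$, including when $J=\infty$.
\end{proposition}

The proof, in Appendix~\ref{app:fund}, turns a bound on the supremum into a martingale measure by separation. It then tests this measure against the compensator of the time at which its density is largest.

\subsection{The efficient frontier}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:main}, the following holds for every deviation measure $\cD$.
\begin{itemize}
\item[(i)] If $H=\infty$, the value of~\eqref{pb} is infinite, even over strategies with bounded wealth.
\item[(ii)] If $H<\infty$, then
\[
\frac J{c_\cD}\le\Lambda_\cD\le\frac J{c_\cD}+C_\cD .
\]
In particular $\Lambda_\cD=H/c_\cD+O(\ln(2+H))$, uniformly over markets, and
\[
\frac{J}{\ln\frac1{1-\kappa}}\le\Lambda_\kappa\le\frac{J}{\ln\frac1{1-\kappa}}+1\qquad\text{for all }\kappa\in(0,1).
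\]
\item[(iii)] If some equivalent $\Q\in\cM$ has finite entropy, then~\eqref{pb} has a solution. Moreover, there is one admissible $X^+\in\cB$ with $\E[X^+]=J$. For every $\cD$ and $K$, the wealth $w_0+KX^+/c_\cD$ is feasible, and its mean is within $KC_\cD$ of the optimum.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:B} and Proposition~\ref{prop:fund} give $\Lambda_\cD\ge J/c_\cD$, using bounded strategies only. Since $J\ge H$, this proves (i) and the lower bound in (ii).

If $\Q\in\cM$ has $J(\Q)<\infty$, then it has finite entropy, so $\E_\Q[X]=0$ for every admissible $X$. Proposition~\ref{prop:premium} and an infimum over $\Q$ give the upper bound. Part (iii) is a compactness argument, given in Appendix~\ref{app:exist}.
\end{proof}

\subsection{The CVaR limit}

A capital requirement often bears on the loss measured from current wealth. Imposed at every date, it reads
\begin{equation}\label{eq:cvar}
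\CVaR_\kappa(V_t-V_T\mid\cF_t)\le K\quad\text{a.s., for all }t\in[0,T].
\end{equation}
The left side is the conditional DCVaR minus the expected remaining gain. Expected gains therefore relax the limit, and Theorem~\ref{th:main} does not apply. Let $\Gamma_\kappa$ be the supremum of $\E[X]$ over the $X\in\cG$ that satisfy~\eqref{eq:cvar} with $K=1$. A \emph{regulatory arbitrage} is a nonzero $X\in\cG$ that satisfies it with $K=0$.

\begin{theorem}\label{th:cvar}
Let $\kappa\in(0,1)$.
\begin{itemize}
\item[(i)] Suppose that some equivalent $\Q\in\cM$ satisfies $\langle\ln Z\rangle_T\le\nu^2$ a.s., for a constant $\nu$. Choose $r>0$ large enough that $\varrho:=2^{-r}+2\big(\frac{2\eps}{1+\eps}\big)^r<1$. Then
\[
1+\Gamma_\kappa\le\frac2{1-\varrho}\,\exp\Big(\frac{r(r+1)}2\,\nu^2\Big),
\]
and there is no regulatory arbitrage. Both statements remain true if $\cG$ is replaced by the set of $X\in L^2(\P)$ whose gain is a $\Q$-martingale.
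\item[(ii)] There is a complete Brownian market with $H<\infty$ that has a regulatory arbitrage, and in which $\Gamma_\kappa=\infty$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:cvar}. Part (i) covers all Brownian markets with a bounded, possibly random, market price of risk. In the market of part (ii), the DCVaR limit gives a finite frontier and the CVaR limit does not. This supports the choice of the DCVaR made in~\cite{LMT}.

\section{Explicit solutions in a deterministic Black--Scholes market}\label{sec:BS}

\begin{asmp}\label{as:BS}
The filtration is generated by an $n$-dimensional Brownian motion $W$, and $dS_t=S_t\odot(b_t\,dt+\sigma_t\,dW_t)$, where $\odot$ is the componentwise product. The functions $b$, $\sigma$ and $\sigma^{-1}$ are deterministic and bounded, and $\theta_t=\sigma_t^{-1}b_t$ never vanishes.
\end{asmp}

The market is complete, with $dZ_t=-Z_t\theta_t^\top dW_t$. Put $\nu^2(t)=\int_t^T|\theta_s|^2ds$ and $\nu=\nu(0)$, so that $H=\nu^2/2$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

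\begin{rem}
Finitely many deterministic dates do not suffice in this market. Let $t_0$ be the last of them before $T$. As in~\cite{AB}, sell a digital option: take $A=\{Z_T/Z_{t_0}>z\}$ and $X=\Q(A)-\1_A$. Up to time $t_0$, the gain is zero and the conditional DCVaR is at most $\P(A)/\eps$, while $\E[X]\ge(z-1)\P(A)$. Letting $z\to\infty$ gives an infinite value under both the DCVaR limit and the CVaR limit.
\end{rem}

We now include the level $\kappa=1$, with $\Delta_1(X)=\E[X]-\operatorname{ess\,inf}X$ and $p=2$. The limit then reads $V_T\ge\E_t[V_T]-K$ for all $t$, and it implies the limit at every level $\kappa<1$.

Let $\rho^+$ and $\rho^-$ be the times at which $Z$ attains its maximum and its minimum on $[0,T]$. Let $A^\pm$ be the dual optional projection of $t\mapsto\1_{\{\rho^\pm\le t\}}$, and set
\[
X^\pm=\pm\big(\E_\Q[A_T^\pm]-A_T^\pm\big),\qquad R^+_t=\ln(\Zu_t/Z_t),\qquad R_t^-=\ln(Z_t/\Zl_t).
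\]

\begin{theorem}\label{th:BS}
Under Assumption~\ref{as:BS},
\[
J=\Big(\frac{\nu^2}2+2\Big)\Phi\Big(\frac\nu2\Big)+\nu\varphi\Big(\frac\nu2\Big)-1,\qquad
I:=1-\E[\Zl_T]=J-\frac{\nu^2}2\in(0,1).
\]
\begin{itemize}
\item[(i)] $X^+$ is a fund as in Theorem~\ref{th:main}(iii), and it has the law of $J+1-\ee$.
\item[(ii)] At level $\kappa=1$, the unique optimal wealth is $V_T^*=w_0+KX^-$. It has the law of $w_0+K(I-1+\ee)$, and $\Lambda_1=I$.
\item[(iii)] For $t<T$, the portfolio replicating $X^\pm$ is
\begin{equation}\label{eq:pi}
\beta^\pm_t\odot S_t=\Big(\frac{2\varphi(d_t^\pm)}{\nu(t)}\pm\Phi(d^\pm_t)\Big)(\sigma_t\sigma_t^\top)^{-1}b_t,
\qquad d_t^\pm=\pm\frac{\nu(t)}2-\frac{R_t^\pm}{\nu(t)} .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
After a deterministic time change, $\ln Z$ is a Brownian motion on $[0,\nu^2]$, with drift $-1/2$ under $\P$ and $1/2$ under $\Q$. Hence
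\begin{equation}\label{eq:max}
\Q(\ln\Zu_T\ge x)=\Phi(\nu/2-x/\nu)+e^x\Phi(-\nu/2-x/\nu),\qquad x\ge0.
\end{equation}
Integrating in $x$ gives $J=\E_\Q[\ln\Zu_T]$ in the stated form. Optional stopping gives $z\P(\Zl_T\le z)=\Q(\Zl_T\le z)$ for $z<1$, so $I=\E_\Q[-\ln\Zl_T]$. By time reversal this equals $\E_\Q[\ln\Zu_T-\ln Z_T]=J-\nu^2/2$.

By the definition of the dual projection,
\[
\E_t[A^\pm_T]-A^\pm_t=\P_t(\rho^\pm>t),\qquad \E[A_T^\pm]=1,\qquad \E_\Q[A_T^\pm]=\E[Z_{\rho^\pm}].
\]
Thus $X^+$ and $-X^-$ belong to $\cB$, $\E[X^+]=J$ and $\E[X^-]=I$. Both claims have price zero, so they are admissible by completeness.

We use Az\'ema's lemma~\cite{Az,NY}: if the end of an optional set coincides with each stopping time with probability zero, then its dual projection is continuous and has a standard exponential terminal value. The times $\rho^\pm$ are the ends of $\{Z=\Zu\}$ and $\{Z=\Zl\}$. They are a.s. smaller than $T$, and $Z$ moves both up and down immediately after any stopping time smaller than $T$. So the lemma applies. This proves (i) and gives the law of $X^-$.

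For (ii), let $X$ be admissible with $-X\in\cB$. It has all moments by Lemma~\ref{lem:B}. Put
\[
M_t=\E_t[X],\qquad F_t=\max_{s\le t}M_s-1,\qquad a_t=M_t-F_t.
\]
Since $X\ge F_T$, we have $0\le a\le1$. Optional projection gives $\E[(1-\Zl_T)X]=\E\int_0^TM\,d(-\Zl)$. Integration by parts gives
\[
\E[(Z_T-\Zl_T)F_T]=\E\int_0^TF\,d(-\Zl)+\E\int_0^T(Z-\Zl)\,dF .
\]
Using $\E[Z_TX]=0$ and $X=F_T+a_T$, we obtain
\[
\E[X]=\E\int_0^Ta\,d(-\Zl)-\E\int_0^T(Z-\Zl)\,dF-\E[(Z_T-\Zl_T)a_T]\le I .
\]
So $X^-$ is optimal.

If equality holds, then $a=1$ on the support of $d\Zl$, $F$ increases only on $\{Z=\Zl\}$, and $a_T=0$. Fix $t<T$ and let $\tau=\inf\{s\ge t:Z_s=\Zl_s\}\wedge T$. Then $F_\tau=F_t$. On $\{\tau<T\}$, the time $\tau$ belongs a.s. to the support of $d\Zl$. Hence
\[
a_t=\E_t[a_\tau]=\P_t(\tau<T)=\P_t(\rho^->t)=\E_t[A_T^-]-A_t^- .
\]
Thus $F-A^-$ is a continuous martingale of finite variation, and it is constant. Since $X=F_T$ has price zero, $X=X^-$.

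For (iii), let $f_\pm$ be the $\P$-density of $\max_{s\ge t}\big(\pm\ln(Z_s/Z_t)\big)$. Then
\[
\E_\Q[A^\pm_T\mid\cF_t]=A^\pm_t+Z_t^{-1}\E_t[Z_{\rho^\pm}\1_{\{\rho^\pm>t\}}]=A_t^\pm+\int_{R^\pm_t}^\infty e^{\pm x}f_\pm(x)\,dx .
\]
The law of the maximum of a Brownian motion with drift gives $e^{\pm x}f_\pm(x)=2\varphi(d)/\nu(t)\pm\Phi(d)$, where $d=\pm\nu(t)/2-x/\nu(t)$. The martingale part of $dR_t^\pm$ is $\pm\theta_t^\top dW_t$. Applying It\^o's formula and matching the result with $(\beta_t\odot S_t)^\top\sigma_t\,dW_t$ gives~\eqref{eq:pi}.
\end{proof}

The claims $KX^+/c_\cD$ and $KX^-/c'_\cD$ show that neither exponent in Corollary~\ref{cor:tails} can be improved.

\subsection{Behavior for a large cap, a high confidence level or a long horizon}

A cap $B>w_0$ is no longer needed, and a large one costs little. Let $V_T$ solve~\eqref{pb}, and choose $y\ge0$ so that $\min(V_T+y,B)$ has price $w_0$. This wealth is feasible by Lemma~\ref{lem:basic}. The loss in mean is at most $\E[(V_T-B)^+]$, which is $O(e^{-c'_\cD B/K})$ by Corollary~\ref{cor:tails}.

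\begin{proposition}\label{prop:kappa}
Under Assumption~\ref{as:BS}, the wealth $w_0+KX^-$ is feasible at every level $\kappa$. For fixed $\nu$ and every $\gamma<1$,
\[
0\le\Lambda_\kappa-I=O\big((1-\kappa)^\gamma\big)\qquad\text{as }\kappa\to1 .
\]
\end{proposition}

\begin{proof}
Feasibility follows from $\Delta_\kappa\le\Delta_1$. For $r>0$ and $m\ge1$, Lemma~\ref{lem:ladder}, truncation and Markov's inequality give
\[
\Lambda_\kappa\le I+\frac1m+\sum_{j\ge1}\Q(m\Zu_T\ge\eps^{-j})\le I+\frac1m+\frac{(m\eps)^r}{1-\eps^r}\,\E_\Q[\Zu_T^{\,r}] .
\]
With $m=\lceil\eps^{-r/(r+1)}\rceil$, the error is $O(\eps^{r/(r+1)})$.
\end{proof}

Since $0<J-\nu^2/2<1$, Theorem~\ref{th:main} gives, uniformly in $\nu$,
\[
\Lambda_\cD=\frac{\nu^2}{2\,\cD(-\ee)}+O(1).
\]
For the standard deviation, the slope lies between $\nu^2/2$ and $\nu^2/2+2$. By comparison, it is $\nu$ when the amounts invested are deterministic, and $(e^{\nu^2}-1)^{1/2}$ when the limit is checked at time zero only~\cite{ZL}.

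Under the CVaR limit, the value grows exponentially in $\nu^2$. The next result, proved in Appendix~\ref{app:cvar}, identifies the rate at high confidence levels.

\begin{proposition}\label{prop:growth}
Let Assumption~\ref{as:BS} hold.
\begin{itemize}
\item[(i)] For each $\kappa\in(0,1)$ there is $w>0$, depending only on $\kappa$, such that $1+\Gamma_\kappa\ge(3/2)^{\lfloor\nu^2/w\rfloor}$.
\item[(ii)] Let $\gamma>0$. If $\kappa<1$ is close enough to $1$, then for all sufficiently large $\nu$,
\[
(1-\gamma)\frac{\ln L}{2L}\le\frac{\ln\Gamma_\kappa}{\nu^2}\le(1+\gamma)\frac{\ln L}{2L},\qquad L=\ln\frac1{1-\kappa}.
\]
\end{itemize}
\end{proposition}

\section{Numerical example}\label{sec:num}

We evaluate the formulas on the four-asset market of~\cite{LMT}, with $T=1$, $K=30$ and $\kappa=0.99$. Amounts are in time-$T$ money, so an initial wealth of $100$ gives $w_0=102.02$. The parameters give $\nu\approx2.164$, $J\approx3.215$ and $I\approx0.875$.

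With the limit at time zero and the cap $B=500$, the optimal mean reported in~\cite{LMT} is $141.78$. That wealth equals $500$ with probability about $5.5\%$, zero with probability about $0.08\%$, and $121.14$ otherwise.

With the limit at every date, Proposition~\ref{prop:kappa} gives $\Lambda_{0.99}\ge0.87$. Lemma~\ref{lem:ladder} with $m=1$ and~\eqref{eq:max} give $\Lambda_{0.99}\le1.22$. The optimal mean therefore lies between $128.1$ and $138.7$. By Corollary~\ref{cor:tails}, every feasible wealth reaches $500$ with probability below $10^{-5}$. The explicit strategy $K\beta^-$ has terminal wealth approximately $98.3+30\,\ee$ in law. Its mean is about $128.3$, and it cannot be ruined.

\section{Summary and limitations}

Checking a deviation limit at every date gives a finite frontier exactly when the minimal entropy is finite. Up to an additive constant, the slope depends on the market only through $J$, and on the deviation measure only through $\cD(-\ee)$.

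Some questions remain. For $\kappa<1$ we have no closed form for the optimizer, and the additive constant in Theorem~\ref{th:main} matters when $J/c_\cD$ is small. The optimal strategy always meets the limit, but it is optimal from the viewpoint of time zero, and a later manager may prefer another continuation. The positions~\eqref{eq:pi} are not uniformly bounded near maturity. Finally, our proofs use the continuity of the filtration, so they do not cover insurance losses with jumps.

\appendix

\section{Proof of Proposition~\ref{prop:fund}}\label{app:fund}

Let $s$ be a real number larger than the supremum, so that $s>0$. We construct $\Q\in\cM$ with $J(\Q)\le s$.

Let $\cB_k=\{X\in\cB:|X|\le k\}$. This set is convex and $\sigma(L^\infty,L^1)$-compact, because $\cB$ is defined by the linear inequalities $\E[X(\1_E-\P_t(E))]\le\P(E)$ for $E\in\cF_T$ and $t\le T$. We use two further properties.
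\begin{itemize}
\item[(a)] If $X\in\cB_k$ and $\tau\le T$ is a stopping time, then $\E_\tau[X]\in\cB_k$. Indeed, condition $X\le\E_{t\wedge\tau}[X]+1$ on $\cF_\tau$.
\item[(b)] If $A$ is nonnegative, adapted and nondecreasing, with $\E_t[A_T-A_t]\le1$ for all $t$, then $-(A_T\wedge k)\in\cB_k$. Indeed, $\E_t[A_T\wedge k]\le(A_t\wedge k)+1\le(A_T\wedge k)+1$.
\end{itemize}

\emph{Separation.} The compact convex set $\{X-\E[X]+s:X\in\cB_k\}$ consists of elements of $\cB$ with mean $s$, so it does not meet $\cG$. By~\eqref{eq:G}, $\cG$ is a $\sigma(L^\infty,L^1)$-closed subspace. Hence there is $Y\in L^1$ such that $\E[YX]=0$ on $\cG$ and $\E[Y(X-\E[X]+s)]>0$ on $\cB_k$. Taking $X=0$ shows that we may normalize $\E[Y]=1$.

\emph{Positivity.} Let $Y_t=\E_t[Y]$ and $\tau=\inf\{t:Y_t=0\}\wedge T$. By continuity $Y_\tau\ge0$, so $Y_\tau$ is the density of a probability $\Q_k$. If $G$ is a bounded gain, then
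\[
\E[Y_\tau G_T]=\E[Y_\tau G_\tau]=\E[YG_\tau]=0,
\]
because $Y_\tau=0$ on $\{\tau<T\}$ and $G_\tau\in\cG$. Thus $\Q_k\in\cM$. Since $\E_{\Q_k}[X]=\E[Y\E_\tau[X]]$, property (a) gives
\begin{equation}\label{eq:Qk}
\E[X]-\E_{\Q_k}[X]\le s\qquad\text{for all }X\in\cB_k .
\end{equation}

\emph{Passage to the limit.} Let $Z^k$ be the density process of $\Q_k$, and $A_t=\ln\max_{u\le t}Z^k_u$. The maximal inequality gives $\P_t(A_T-A_t>x)\le e^{-x}$. So (b) applies and $\E[A_T]\le1$. By~\eqref{eq:Qk}, $\E_{\Q_k}[A_T\wedge k]\le s+1$. Therefore
\[
\E\big[Z^k_T\1_{\{Z_T^k>e^y\}}\big]\le\frac{s+1}y\qquad\text{whenever }k\ge y>0 .
\]
The sequence $(Z_T^k)$ is thus uniformly integrable. A subsequence converges weakly in $L^1$ to the density of a probability $\Q$. Then $\E_\Q$ vanishes on $\cG$, so $\Q\in\cM$. Also, $\E[X]-\E_\Q[X]\le s$ for every bounded $X\in\cB$.

\emph{Conclusion.} Let $Z$ be the density process of $\Q$, and let $\rho$ be the first time at which $Z=\Zu_T$. Now let $A$ be the dual optional projection of $t\mapsto\1_{\{\rho\le t\}}$. Then $\E_t[A_T-A_t]=\P_t(\rho>t)\le1$, $\E[A_T]=1$, and
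\[
\E_\Q[A_T]=\E\int_{[0,T]}Z_t\,dA_t=\E[Z_\rho]=\E[\Zu_T].
\]
Take $X=-(A_T\wedge k)$ and let $k\to\infty$. Monotone convergence gives $J(\Q)\le s$. \qed

\section{Proof of Theorem~\ref{th:main}(iii)}\label{app:exist}

We show that limits of feasible strategies are again strategies. Let $X_k$ be admissible, with gains $G^k$, such that $\|X_k\|_\cD\le1$ and $\E[X_k]$ converges. By Corollary~\ref{cor:tails}, $\sup_k\E[e^{2\gamma|X_k|}]<\infty$ for some $\gamma>0$. These properties are preserved by forward convex combinations. By Mazur's lemma we may therefore assume that $X_k\to X$ in $L^p$. Lemma~\ref{lem:basic} gives $\|X\|_\cD\le1$.

Let $\Q\in\cM$ have finite entropy. Young's inequality
\[
\gamma|X_k|Z_T\le e^{\gamma|X_k|}+Z_T\ln Z_T-Z_T
\]
shows that $(X_kZ_T)$ is uniformly integrable. Hence $X_k\to X$ in $L^1(\Q)$.

Apply this to an equivalent $\Q_0\in\cM$ of finite entropy, and put $G_t=\E_{\Q_0}[X\mid\cF_t]$. By Doob's inequality, $G^k\to G$ uniformly in probability. So $G$ is continuous, $G_0=0$, and $\langle G-G^k\rangle_T\to0$ in probability. Write the Kunita--Watanabe decomposition $G=\int\beta^\top dS+G^\perp$ under $\Q_0$. Since $\langle G^\perp\rangle_T\le\langle G-G^k\rangle_T$, we have $G^\perp=0$.

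For any $\Q\in\cM$ of finite entropy, $G_t^k=\E_\Q[X_k\mid\cF_t]$ tends to $\E_\Q[X\mid\cF_t]$ in $L^1(\Q)$ and to $G_t$ in $\Q$-probability. Thus $G$ is a $\Q$-martingale, and $X$ is admissible.

Starting from a maximizing sequence gives a solution of~\eqref{pb}. For the fund, Proposition~\ref{prop:fund} gives $X_k\in\cG\cap\cB$ with $\E[X_k]\to J$, after scaling down if necessary. By Lemma~\ref{lem:B}, the argument above applies with $\cD$ the standard deviation. Since $\cB$ is convex and closed in $L^1$, the limit $X^+$ belongs to $\cB$. The last assertion follows from Lemma~\ref{lem:B} and part (ii) of the theorem. \qed

\section{Proofs of Theorem~\ref{th:cvar} and Proposition~\ref{prop:growth}}\label{app:cvar}

In this section $C_t=\CVaR_\kappa(G_t-X\mid\cF_t)$ denotes the left side of~\eqref{eq:cvar}. We use that $\CVaR_\kappa(Y)$ is the maximum of $\E[\eta Y]$ over the $\eta$ in~\eqref{eq:dcvar}.

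\begin{proof}[Proof of Theorem~\ref{th:cvar}(i)]
Suppose that $C_t\le1$ for all $t$. As in Lemma~\ref{lem:basic}(a), this extends to stopping times. Put $M_t=\E_t[X]$, $U_t=1+M_t-G_t$ and $z=(1+\eps)/(2\eps)>1$. Define $\tau_0=0$,
\[
\tau_{j+1}=\inf\{t\ge\tau_j:Z_t/Z_{\tau_j}\notin(1/2,z)\}\wedge T,\qquad N=\min\{j:\tau_j=T\}.
\]
The variable $\eta=2Z_{\tau_{j+1}}/Z_{\tau_j}-1$ lies in $[0,1/\eps]$ and has conditional mean one given $\cF_{\tau_j}$. The limit at $\tau_j$ gives
\[
1\ge\E_{\tau_j}[\eta(G_{\tau_j}-X)]=G_{\tau_j}+M_{\tau_j}-2\,\E_\Q[M_{\tau_{j+1}}\mid\cF_{\tau_j}].
\]
Since $G$ is a $\Q$-martingale, this says that $U_{\tau_j}\le2\,\E_\Q[U_{\tau_{j+1}}\mid\cF_{\tau_j}]$. Hence $2^{j\wedge N}U_{\tau_j}$ is a $\Q$-submartingale.

Next we bound $N$. Let $\Theta=\langle\ln Z\rangle$ and $\lambda=r(r+1)/2$. Under $\Q$, the process $\ln Z-\Theta/2$ is a local martingale. So $Z^re^{-\lambda\Theta}$ and $Z^{-1-r}e^{-\lambda\Theta}$ are positive local martingales. Use the first for the exit at $z$ and the second for the exit at $1/2$:
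\[
\E_\Q\big[e^{-\lambda(\Theta_{\tau_{j+1}}-\Theta_{\tau_j})}\1_{\{\tau_{j+1}<T\}}\,\big|\,\cF_{\tau_j}\big]\le z^{-r}+2^{-1-r}=\varrho/2 .
\]
Iterating and using $\Theta_T\le\nu^2$, we get $\Q(N>j)\le e^{\lambda\nu^2}(\varrho/2)^j$. Now $U$ is bounded and $U_T=1$. Dominated convergence gives
\[
1+\E[X]=U_0\le\E_\Q[2^N]\le\sum_{j\ge0}2^{j+1}\Q(N>j)\le\frac{2e^{\lambda\nu^2}}{1-\varrho}.
\]

Suppose only that $X\in L^2(\P)$ and that $G$ is a $\Q$-martingale. As $Z_T$ has all moments, the inequalities of Doob and H\"older give $\sup_t|U_t|\in L^{3/2}(\Q)$. Since $\varrho\to0$ as $r\to\infty$, $2^N$ has all moments under $\Q$. So dominated convergence still applies.

Finally, if $C_t\le0$ for all $t$, the bound holds for every positive multiple of $X$, so $\E[X]\le0$. Then $\Delta_\kappa(X)=C_0+\E[X]\le0$. Thus $X$ is constant, and equal to $\E_\Q[X]=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cvar}(ii)]
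Let $W$ be a one-dimensional Brownian motion generating the filtration, and let $0=t_0<t_1<\cdots$ increase to $T$. Let $E_j$ be an event of probability $\alpha=\eps/16$ determined by $W_{t_j}-W_{t_{j-1}}$. Put $N=\min\{j\ge1:E_j\text{ fails}\}-1$ and
\[
Z_T=\frac{(2\alpha)^{-N}}{2(1-\alpha)},\qquad\text{so that}\quad\Q(N=j)=2^{-j-1}.
\]
Then $\Q$ is equivalent to $\P$ and has finite entropy. Let $S$ be the stochastic exponential of the $\Q$-Brownian motion $W-\int Z^{-1}d\langle W,Z\rangle$. This market is complete, with $\cM=\{\Q\}$. Since $\E_\Q[2^{-N}]=2/3$, the claim $X=2^{-N}-2/3$ belongs to $\cG$. Also $\E[X]\ge1-\alpha-2/3>0$.

Let $t\in[t_{j-1},t_j)$. On $\{N<j-1\}$ the value of $X$ is known, and $C_t=0$. On $\{N\ge j-1\}$, put $Y=2-2^{j-N}$, $x=\P_t(E_j)$ and $\mu=\min(x/\eps,1)$. Then
\[
G_t-X=2^{-j}\big(Y-\E_\Q[Y\mid\cF_t]\big),\qquad 0\le Y\le\1_{E_j}+\1_{E_j\cap E_{j+1}} .
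\]
Hence $\CVaR_\kappa(Y\mid\cF_t)\le\mu+x\alpha/\eps\le\frac{17}{16}\mu$. By Bayes' formula,
\[
\E_\Q[Y\mid\cF_t]=\frac43\,\Q(E_j\mid\cF_t)=\frac43\cdot\frac{x}{x+(1-x)\frac{\alpha}{1-\alpha}}\ge\frac43\cdot\frac{x}{x+\eps/15}\ge\frac54\,\mu .
\]
So $C_t\le0$ for all $t$, and every positive multiple of $X$ is feasible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
For the upper bound in (ii), take $r=(\ln L)/L$ in Theorem~\ref{th:cvar}. Then $\varrho\le2^{-r}+2^{1+r}/L$, which is less than $1$ for large $L$. Moreover $r(r+1)/2\sim(\ln L)/(2L)$.

For the lower bounds we place successive digital bets with decreasing stakes. Fix $w>0$ and $\delta\in(0,1/2]$, and let $N=\lfloor\nu^2/w\rfloor$. For $1\le j\le N$, let $T_j$ be the time interval on which $(j-1)w\le\nu^2(t)\le jw$. The intervals are thus numbered backwards from maturity. Let $E_j$ be the event that $\ln Z$ increases by at most $(1/2-\delta)w$ over $T_j$. Under both $\P$ and $\Q$, it is independent of the history before $T_j$. Gaussian tail bounds give
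\[
\pi:=\Q(E_j)\le e^{-\delta^2w/2},\qquad \alpha:=\P(E_j^c)\le e^{-s},\quad s:=(1-\delta)^2w/2 .
\]
For stakes $k_j>0$, put $X=\sum_{j\le N}k_j(\1_{E_j}-\pi)\in\cG$ and $\Sigma_j=\sum_{i<j}k_i$. Then $\E[X]=(1-\alpha-\pi)\Sigma_{N+1}$. For $t\in T_j$,
\begin{equation}\label{eq:bets}
G_t-X\le k_j+\pi\Sigma_j-\sum_{i<j}k_i\1_{E_i},
\end{equation}
and the right side is independent of $\cF_t$. Before $T_N$, the value of $C_t$ is its value at the start of $T_N$.

(i) Take $\delta=1/2$, and $w$ so large that $\alpha,\pi\le\eps/4$. Since $\CVaR_\kappa(\1_{E_i^c})\le1/4$, inequality~\eqref{eq:bets} gives $C_t\le k_j-\Sigma_j/2$. For $k_j=(3/2)^{j-1}$ this bound equals $1$, and $\E[X]\ge(3/2)^N-1$.

(ii) Fix a small $\delta$, let $L$ be large, and take
\[
w=\frac{2\ln L}{\delta^2},\qquad m=\Big\lceil\frac{(1+2\delta)L}s\Big\rceil,\qquad g=\frac{(1-\delta)\ln L}m,\qquad k_j=e^{gj}.
\]
Then $\pi\le1/L$ and $\Sigma_j\le k_j/g\le Lk_j$, so $\pi\Sigma_j\le k_j$.

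Let $t\in T_j$ with $j>m$. Put $k=k_{j-m}=L^{\delta-1}k_j$, $u_i=\min(k_i/k,1)$, $u=\sum_{i<j}u_i\ge m$ and $Y=\sum_{i<j}u_i\1_{E_i^c}$. The sum in~\eqref{eq:bets} is at least $k(u-Y)$. By convexity and independence,
\[
\E[e^{sY}]\le\prod_{i<j}\big(1+\alpha u_i(e^s-1)\big)\le e^u .
\]
For $0\le\eta\le e^L$ with mean one, Jensen's inequality gives $\exp(s\E[\eta Y])\le\E[\eta e^{sY}]\le e^{L+u}$. So $\CVaR_\kappa(Y)\le(L+u)/s$. For large $L$ we have $(1+2\delta)(1-1/s)\ge1+\delta$, and hence
\[
C_t\le2k_j-k\Big(u-\frac{L+u}s\Big)\le2k_j-\frac{k\delta L}s=k_j\Big(2-\frac{\delta L^\delta}s\Big)\le0 .
\]
For $j\le m$, inequality~\eqref{eq:bets} gives $C_t\le\Sigma_{m+1}$, which does not depend on $\nu$. Thus $\Gamma_\kappa\ge e^{gN}/(2\Sigma_{m+1})$ when $N\ge1$. The exponential growth rate of this bound in $\nu^2$ is
\[
\frac gw\sim\frac{(1-\delta)^3}{1+2\delta}\cdot\frac{\ln L}{2L}\qquad\text{as }L\to\infty .
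\]
Choosing $\delta$ small in terms of $\gamma$ completes the proof.
\end{proof}

\section{Auxiliary Lemmas}

This section gathers the estimates used in Section~\ref{sec:res}. None of them relies on that section. We use the known fact that a convex, continuous, law-invariant functional on $L^p(0,1)$ is nondecreasing for the convex order~\cite{Dana}.

\begin{lemma}\label{lem:basic}
Let $X\in L^p$.
\begin{itemize}
\item[(a)] $\cD_\tau(X)\le\|X\|_\cD$ a.s. for every stopping time $\tau\le T$.
\item[(b)] The set $\{\|\cdot\|_\cD\le1\}$ is convex and closed in $L^p$.
\item[(c)] $\|f(X)\|_\cD\le\|X\|_\cD$ if $f$ is nondecreasing and $1$-Lipschitz.
\item[(d)] $\|X\|_{1/2}=\|-X\|_{1/2}\le\|X\|_\cD/\cD(\zeta)$, where $\zeta$ is a symmetric random sign and $\|\cdot\|_{1/2}$ refers to $\Delta_{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Subadditivity gives $|\cD(X)-\cD(Y)|\le C\|X-Y\|_p$. So $\cD$ is continuous for the Wasserstein distance of order $p$.

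Statement (a) is clear when $\tau$ takes finitely many values. In general, approximate $\tau$ from above by such times. By backward martingale convergence, the conditional laws converge weakly a.s., together with their $p$-th moments. Statement (b) follows from sublinearity and the Lipschitz bound, applied to conditional joint laws.

For (c), the function $x-f(x)$ is nondecreasing. So the centered quantile functions of $X$ and $f(X)$ cross once, and $f(X)-\E[f(X)]$ is below $X-\E[X]$ in the convex order. For (d), averaging $q_X$ over each half of $(0,1)$ gives a variable with the law of $\E[X]+\Delta_{1/2}(X)\zeta$. Hence $\cD(X)\ge\cD(\zeta)\Delta_{1/2}(X)$. Apply these two facts to conditional laws, and use~\eqref{eq:sym}.
\end{proof}

The next inequality is due to P. Harremo\"es~\cite{Har}. We include its short proof.

\begin{lemma}\label{lem:ent}
For $\Q\ll\P$ we have $J(\Q)=\E_\Q[\ln\Zu_T]\ge H(\Q)$. If $H(\Q)<\infty$, then $J(\Q)<\infty$ and $J(\Q)-\ln(1+J(\Q))\le H(\Q)$.
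\end{lemma}

\begin{proof}
Optional stopping gives $z\P(\Zu_T\ge z)=\Q(\Zu_T\ge z)$ for $z\ge1$. Divide by $z$ and integrate over $(1,k)$:
\[
J_k:=\E[\Zu_T\wedge k]-1=\E_\Q[\ln(\Zu_T\wedge k)].
\]
If $H(\Q)<\infty$, Jensen's inequality gives $J_k-H(\Q)\le\ln\E_\Q[(\Zu_T\wedge k)/Z_T]\le\ln(1+J_k)$. Let $k\to\infty$.
\end{proof}

\begin{lemma}\label{lem:ladder}
Let $\kappa\in(0,1)$, let $\Q\ll\P$, and let $X$ be bounded with $\|X\|_\kappa\le1$. For every integer $m\ge1$,
\[
\E[X]-\E_\Q[X]\le\frac1m\sum_{k=0}^{m-1}\P\Big(\Zl_T\le1-\frac km\Big)+\sum_{j\ge1}\Q(m\Zu_T\ge\eps^{-j}).
\]
For $m=1$ the right side is $1+\E_\Q\lfloor L^{-1}\ln\Zu_T\rfloor$.
\end{lemma}

\begin{proof}
Let $\sigma_k=\inf\{t:Z_t=1-k/m\}$. For $0\le k<m$, on $\{\sigma_k\le T\}$, put
\[
\xi^k_t=mZ_{t\wedge\sigma_{k+1}}-(m-k-1),\qquad\sigma_k\le t\le T .
\]
This is a nonnegative martingale that starts at $1$, is at most $m\Zu_T$, and vanishes from time $\sigma_{k+1}$ on. Hence
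\begin{equation}\label{eq:layers}
\sum_{k<m}\1_{\{\sigma_k\le T\}}(1-\xi^k_T)=m(1-Z_T),\qquad\sum_{k<m}\1_{\{\sigma_k\le T\}}\xi^k_T\le mZ_T .
\end{equation}
For $j\ge0$, let $\tau_{k,j}$ be the first time $t\ge\sigma_k$ at which $\xi_t^k=\eps^{-j}$. On $\{\tau_{k,j}\le T\}$, the variable $\eta_{k,j}=\eps^j\xi^k_{\tau_{k,j+1}\wedge T}$ lies in $[0,1/\eps]$ and has conditional mean one given $\cF_{\tau_{k,j}}$. By~\eqref{eq:dcvar} and Lemma~\ref{lem:basic}(a), $\E_{\tau_{k,j}}[(1-\eta_{k,j})X]\le1$. The telescoping series
\[
\1_{\{\sigma_k\le T\}}(1-\xi_T^k)=\sum_{j\ge0}\eps^{-j}(1-\eta_{k,j})\1_{\{\tau_{k,j}\le T\}}
\]
converges in $L^1$, by uniform integrability of $\xi^k$. Therefore
\[
\E[(1-Z_T)X]\le\frac1m\sum_{k<m}\sum_{j\ge0}\eps^{-j}\,\P(\tau_{k,j}\le T).
\]
The terms with $j=0$ give the first sum in the statement. For $j\ge1$, optional stopping gives $\eps^{-j}\P(\tau_{k,j}\le T)=\E[\xi_T^k\1_{\{\tau_{k,j}\le T\}}]$. On this event $m\Zu_T\ge\eps^{-j}$. Summing over $k$ with~\eqref{eq:layers} gives the second sum.
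\end{proof}

\begin{lemma}\label{lem:moment}
If $X$ is bounded and $\|X\|_\cD\le1$, then $\P(|X-\E[X]|\ge x)\le4\cdot2^{-\cD(\zeta)x}$ for all $x>0$. In particular $\|X-\E[X]\|_p$ is bounded by a constant depending only on $\cD$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(d), Lemma~\ref{lem:ladder} applies to $\cD(\zeta)X$ with $\kappa=1/2$ and $m=1$. If $A=\{X\le\E[X]-x\}$ has positive probability, take $\Q=\P(\cdot\mid A)$. This gives $\cD(\zeta)x\le1+\log_2(1/\P(A))$. The same argument applies to $-X$.
\end{proof}

\end{document}
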